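\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pe}{{\rm Pe}}
\newcommand{\hu}{\hat{\bm u}}
\newcommand{\he}{\hat{\bm e}}
\newcommand{\hl}{\hat{\bm l}}
\newcommand{\Sa}{\dot S_{\rm a}}
\newcommand{\Ss}{\dot S_{\rm s}}
\newcommand{\Sc}{\dot S_{\rm c}}
\newcommand{\De}{D_{\rm eff}}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sharp dissipation-accuracy bounds for active particles\\ steered by an internal controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A microswimmer that steers itself must pay both for turning and for finding out which way to turn. We bound the total cost for an active Brownian particle with fixed speed $w$ and isotropic diffusion. The particle may carry a Markovian controller of any size, with bipartite coupling, provided that its orientation affects its torque only through the controller's state. In still fluid, we prove that every steady state at root-mean-square distance $\sigma_r$ from a target produces entropy, beyond that of propulsion, at a rate of at least $2w(1+2/\Pe)/\sigma_r$ in two dimensions and $6\sqrt{2/5}\,w(1+6/\Pe)/\sigma_r$ in three. Both constants are optimal at every P\'eclet number $\Pe$. They are approached as $\sigma_r\to\infty$, in the plane with a single bit of memory. Every family of controllers that approaches them in this limit fills a ball uniformly and steers only at its boundary. More generally, in the limit of smooth, slowly varying profiles and weak flows, the minimal dissipation is an explicit multiple of the $L^1$ norm of the current that steering has to supply. This also gives the asymptotic speed-accuracy-dissipation front for motion along a straight path.
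\end{abstract}

\section{Introduction}

A cell that keeps itself in a favourable place runs a feedback loop. Receptors register the surroundings, a signalling network stores the result, and motors act on it. Each stage consumes free energy \cite{Lan}, and each can be built in many ways. A thermodynamic limit on regulation should therefore hold for a whole class of designs. The thermodynamic uncertainty relation \cite{BS} achieves this for the precision of currents, but it does not address the accuracy with which a position is held.

Cocconi, Mahault and Piro \cite{CMP} posed this problem for an active Brownian particle whose torque aligns it with a prescribed steering policy. For weak alignment, they found that the dissipation due to steering scales as $\sigma_r^{-2}$, where $\sigma_r$ is the localisation error. Their torque is an exact function of the current heading, and they left the cost of sensing as an open question. They later added a sensor of the policy direction and obtained a perturbative Pareto front scaling as $\sigma_r^{-1}$ for that model and a given policy \cite{CMP2}. That sensor is a direction in the laboratory frame, and the torque depends on its angle to the heading, so the heading is still read without error. Optimal localisation without feedback was solved in \cite{WP}.

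A parallel line of work limits the speed of navigation by an information rate \cite{Matt,Bet,OTL}. Leighton et al.\ \cite{Lei} bound this rate, and the energetic cost of the controller, by the rate at which the uncontrolled dynamics would raise the entropy; see also \cite{HE17}. Their bound on the information needed for navigation is quadratic in a small drift velocity, and it does not charge for turning. Machta and Bryant \cite{Mac,BM} showed, for driven thermodynamic cycles, that two competing costs of control can add up to a cost proportional to path length. A similar competition is at work below.

Here, we minimise the sum of the costs of turning and sensing over all Markovian controllers that are coupled to the particle in the bipartite sense \cite{HE14,HBS} and are the only channel from its orientation to its torque. For a particle of speed $w$ in a still planar fluid, we prove that the rates of entropy production $\Sa$ of actuation and $\Ss$ of sensing obey
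\begin{equation}\label{intro}
\Sa\,\Ss\,\sigma_r^2\ \ge\ w^2\Big(1+\frac2\Pe\Big)^2,
\qquad
(\Sa+\Ss)\,\sigma_r\ \ge\ 2w\Big(1+\frac2\Pe\Big).
\end{equation}
The particle thus produces at least $2k_{\rm B}$ of entropy for control whenever it swims a distance $\sigma_r$, whatever its diffusivities. No weak-steering or fast-sensing approximation is involved. We show that the constant is optimal, identify the strategy that attains it for large $\sigma_r$, and prove the corresponding results in three dimensions.

Section~\ref{s:model} defines the model and determines the cost of a general task on large length scales. Section~\ref{s:point} proves \eqref{intro} and characterises the optimal strategy. Section~\ref{s:path} treats a target path and the aligning policies of \cite{CMP}, and Section~\ref{s:disc} discusses the scope of the results. The longer derivations are in the appendices.

\section{Model setup}\label{s:model}

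\subsection{Active Brownian motion with an internal controller}

The agent has a position $\bm r$, an orientation $\theta$ with heading $\hu$, and an internal state $m$. In two dimensions it obeys
\begin{equation}
\dot{\bm r}=w\hu+\bm v(\bm r)+\sqrt{2D_t}\,\bm\xi,\qquad
\dot\theta=\Omega(\bm r,m)+\sqrt{2D_\theta}\,\xi_\theta ,
\end{equation}
with independent unit white noises and a smooth flow $\bm v$ that is bounded together with its derivatives. As in \cite{CMP}, rotation by flow gradients is neglected. We make two assumptions throughout.
\begin{itemize}
\item[(A1)] The angular velocity $\Omega$ is any function of $(\bm r,m)$, but does not depend on $\theta$.
\item[(A2)] The state $m$ follows a jump process or an overdamped diffusion and is even under time reversal. Its rates may depend arbitrarily on $(\bm r,\theta)$, and its noise is independent of that of the particle.
\end{itemize}
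One may think of $m$ as listing the states of receptors, signalling molecules and motors. A thermal kick to the orientation does not change the torque until the controller has responded.

We measure length in units of $w/D_\theta$, time in units of $1/D_\theta$ and entropy in units of $k_{\rm B}$, and write $D=\Pe^{-1}=D_tD_\theta/w^2>0$. To treat the dimensions $d=2,3$ together, we set
\begin{equation}
n=d-1,\qquad \De=D+\frac1{dn},\qquad \beta=n\sqrt{dn},\qquad c=\sqrt{\frac d{d+2}} .
\end{equation}
Here $\De$ is the long-time diffusivity of the free particle, and $c$ is the root-mean-square radius of the unit ball.

The orientation $\theta\in SO(d)$ is a body frame $(\hu,\he_1,\dots,\he_n)$. For $1\le i\le n$, let $\partial_i$ generate the rotation that turns $\hu$ towards $\he_i$, so that $\partial_i\hu=\he_i$. For $d=3$, a third generator $\partial_3$ rolls the body about $\hu$, and (A1) refers to the body-frame components $\Omega_i$. At fixed $m$, the generator of the motion is
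\begin{equation}
\cL=(\hu+\bm v)\cdot\nabla+D\Delta+\sum_i\Omega_i\partial_i+\Delta_\theta,\qquad \Delta_\theta=\sum_i\partial_i^2 .
\end{equation}
Body-fixed vectors are eigenfunctions of $\Delta_\theta$ with eigenvalue $-n$. The nematic tensor $\mathsf q=\hu\hu-\mathsf I/d$ has eigenvalue $-2d$. The steering term acts on the heading through
\[
\bm F=\sum_i\Omega_i\partial_i\hu .
\]
This vector is orthogonal to $\hu$, satisfies $|\bm F|\le|\Omega|$, and is fixed in the body frame once $(\bm r,m)$ is given.

\paragraph{Entropy production --}
Let $P(\bm r,\theta,m)$ be the joint density, with the uniform measure on orientations normalised to one. The entropy production rate of a bipartite system is a sum of non-negative partial rates \cite{HE14,HBS,Sei}:
\begin{equation}\label{epr}
\dot S=\int\frac{|\hu P-D\nabla P|^2}{DP}+\sum_i\int\frac{(\Omega_iP-\partial_iP)^2}{P}+\dot S_m .
\end{equation}
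The integrals run over all variables, and $\dot S_m\ge0$ is the partial rate of the controller. The spatial current is measured relative to the fluid, as in \cite{CMP}. On expanding the squares, both cross terms integrate to zero, the second because of (A1). Hence $\dot S=\Pe+\Sc$, where $\Pe$ is the cost of propulsion and
\begin{equation}\label{split}
\Sc=\Sa+\Ss,\qquad \Sa=\av{|\Omega|^2},\qquad \Ss=I_\theta+DI_r+\dot S_m .
\end{equation}
Here $I_\theta=\sum_i\int(\partial_iP)^2/P$ and $I_r=\int|\nabla P|^2/P$ are Fisher informations. In a steady state with incompressible flow, $\Sa$ is the heat released by turning and $\Ss$ is the heat released by the controller, per unit time and in units of $k_{\rm B}T$. We consider states with $\Sc<\infty$.

The controller's moves do not change a function $f(\bm r,\theta)$. Every steady state therefore satisfies
\begin{equation}\label{stat}
\av{\cL f}=0
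\end{equation}
for compactly supported $f$ of class $C^2$. A spatial cutoff and dominated convergence extend \eqref{stat} to $f$ of linear growth with $\nabla f$, $\Delta f$, $\partial_if$ and $\Delta_\theta f$ bounded. If $\av{|\bm r|^2}<\infty$, each of these may grow by one more power of $|\bm r|$. Our steady-state lower bounds use nothing about the controller beyond \eqref{split} and \eqref{stat}.

\subsection{Information and orientational order}

Let $\av{\cdot}_\theta$ denote the average over the conditional density $\mathcal Q(\theta)$ at given $(\bm r,m)$. Let $\iota=\sum_i\int(\partial_i\mathcal Q)^2/\mathcal Q$, so that $\av{\iota}=I_\theta$. The following lemma, proved in Appendix~\ref{a:order}, limits the polar and nematic order of $\mathcal Q$ jointly.

\begin{lemma}\label{l:order}
Let $\hl$ be a unit vector in the laboratory frame, and let $\he\perp\hu$ be a body-fixed unit vector. Put $\mu=\av{\he\cdot\hl}_\theta$, $q=\av{(\hu\cdot\hl)^2}_\theta-1/d$ and $q_+=\max(q,0)$. Then
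\begin{equation}\label{order}
\mu^2+\frac{c^2}2\mu^4+\frac2{c^2}q_+^2\le\frac{\iota}{dn},\qquad \frac2{c^2}q^2\le\frac{\iota}{dn}.
\end{equation}
\end{lemma}

For a bounded vector field $\bm g(\bm r)$, take $\he$ along $\bm F$ and $\hl$ along $\bm g$ at each $(\bm r,m)$. Then $\av{\bm F\cdot\bm g}=\av{|\bm F||\bm g|\mu}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{force}
|\av{\bm F\cdot\bm g}|\le\av{|\Omega|^2|\bm g|^2}^{1/2}\Big(\frac{\Ss}{dn}\Big)^{1/2}\le\frac{n\Sc}{2\beta}\,\sup|\bm g| .
\end{equation}
For a bounded matrix field $\mathsf M(\bm r)$, take $\hl$ along the eigenvectors of its symmetric part. This gives, with a numerical constant $C$,
\begin{equation}\label{nem}
|\av{\mathsf M:\mathsf q}|\le C\,\Ss^{1/2}\sup|\mathsf M| .
\end{equation}

Equation~\eqref{force} contains the physical mechanism. A turn helps only if the controller knows on which side the goal lies, so the useful effect is the product of a torque and a bias. Each factor has a quadratic cost, and the least total cost is linear in their product.

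\begin{proposition}\label{p:drift}
In any steady state and any flow, the mean swimming velocity $V=|\av{\hu}|$ satisfies $\Sa\Ss\ge\beta^2V^2$, and hence $\Sc\ge2\beta V$. Without flow, any evolution that displaces the mean position by a distance $L$ satisfies $\int\Sc\,dt\ge2\beta(L-2/n)$.
\end{proposition}

\begin{proof}
Since $\cL\hu=\bm F-n\hu$, a steady state has $\av{\bm F}=n\av{\hu}$. Apply \eqref{force} with constant $\bm g$. Equations \eqref{split} and \eqref{force} do not require stationarity, and for $\bm v=0$ we have $\frac d{dt}\av{n\bm r+\hu}=\av{\bm F}$. Integrating in time proves the second claim, because $\av{\hu}$ changes by at most $2$.
\end{proof}

In the plane, a long journey thus costs at least $2\sqrt2\,k_{\rm B}$ per persistence length $w/D_\theta$ of net progress, however slowly it is made.

\subsection{The large-scale limit}\label{ss:large}

Consider a task that varies on a length scale $1/\epsilon$. Let $\bm x=\epsilon\bm r$ range over a product of lines and circles of unit length, and let the flow be $\epsilon\bm v(\bm x)$ with $\bm v$ fixed. With gradients now taken in $\bm x$,
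\begin{equation}\label{Leps}
\cL=\epsilon\hu\cdot\nabla+\epsilon^2(\bm v\cdot\nabla+D\Delta)+\sum_i\Omega_i\partial_i+\Delta_\theta .
\end{equation}
Let $\rho(\bm x)$ and $\epsilon\bm p(\bm x)$ be the integrals of $P(\bm x,\theta,m)$ and $\hu P$ over $(\theta,m)$. On the diffusive time scale the spatial current is $\bm j=\bm p+\bm v\rho-D\nabla\rho$, and it is divergence-free in a steady state. The part of it that advection and free diffusion do not supply is
\begin{equation}
\bm b=\bm j-\bm v\rho+\De\nabla\rho=\bm p+\frac{\nabla\rho}{dn}.
\end{equation}
We call a pair $(\rho,\bm j)$ \emph{regular} if $\rho$ is a smooth positive probability density, $\bm j$ is smooth and divergence-free, and $\bm j$ and each derivative of $\rho$ and $\bm j$ are bounded by a multiple of $\rho$.

\begin{theorem}\label{t:large}
(a) If steady states have densities and currents that converge to $(\rho,\bm j)$ as distributions when $\epsilon\to0$, then
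\begin{equation}\label{L1}
\liminf_{\epsilon\to0}\frac{\Sc}{\epsilon}\ \ge\ 2\beta\int|\bm j-\bm v\rho+\De\nabla\rho| ,
\end{equation}
where the integral is understood as a total variation.

(b) Let $(\rho,\bm j)$ be regular and $\gamma>0$. For all small $\epsilon$, there is a controller with $d$ states whose steady state has exactly this density and current, and for which $\Sc/\epsilon\le2\beta\int|\bm b|+\gamma$.
\end{theorem}

\begin{proof}
Write $\bm b_\epsilon$ for the field $\bm b$ of the steady state at scale $\epsilon$. Inserting $f=\bm g(\bm x)\cdot\hu$ in \eqref{stat} gives
\[
n\av{\bm g\cdot\hu}-\frac\epsilon d\av{\nabla\cdot\bm g}=\av{\bm F\cdot\bm g}+\epsilon\av{\nabla\bm g:\mathsf q}+\epsilon^2\av{\hu\cdot(\bm v\cdot\nabla+D\Delta)\bm g}.
\]
The left side equals $n\epsilon\int\bm g\cdot\bm b_\epsilon$. By \eqref{nem},
\begin{equation}\label{weak}
\int\bm g\cdot\bm b_\epsilon=\frac{\av{\bm F\cdot\bm g}}{n\epsilon}+O\big(\epsilon+\Ss^{1/2}\big).
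\end{equation}
By mollification, this holds whenever $\bm g$ and its first two weak derivatives are bounded. To prove (a), we may pass to a subsequence on which $\Sc/\epsilon$ is bounded, so that the error term vanishes. We then use \eqref{force} and take the supremum over smooth compactly supported $\bm g$ with $|\bm g|\le1$. Part (b) is proved in Appendix~\ref{a:ctrl}.
\end{proof}

In the plane, the controller in (b) is either idle or turning left at a fixed rate. It starts a turn slightly more often when $\bm b$ points to its left. At this order, more memory brings no saving.

Taking constant $\rho$ and $\bm j$ on a torus without flow shows that the constant $2\beta$ in Proposition~\ref{p:drift} is optimal. Minimising the integral in \eqref{L1} over $\bm j$ is Beckmann's transport problem \cite{Beck}. Its value is the Wasserstein-1 norm of $\De\Delta\rho-\nabla\cdot(\bm v\rho)$, the rate at which the profile would change if control stopped.

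\section{Localisation at a point target}\label{s:point}

We now let the agent move in $\mathbb R^d$ and measure its error by $\sigma_r^2=\av{|\bm r|^2}$. For this task the large-scale cost turns out to be a lower bound at every scale.

\subsection{A bound at all accuracies}

\begin{theorem}\label{t:main}
Let $d=2$ or $3$, $\bm v=0$, and assume (A1) and (A2). Every steady state with $\sigma_r<\infty$ satisfies
\begin{equation}\label{main}
\Sc\,\sigma_r\ \ge\ 2\sqrt{\Sa\Ss}\;\sigma_r\ \ge\ K_d\equiv2\beta dc\De=
\begin{cases}2\,(1+2/\Pe),&d=2,\\[2pt] 6\sqrt{2/5}\,(1+6/\Pe),&d=3.\end{cases}
\end{equation}
\end{theorem}

The proof uses the radial field
\begin{equation}
\bm G(\bm x)=h(|\bm x|^2)\,\bm x,\qquad h(t)=\begin{cases}(3-t)/2,&t\le1,\\ 2/(1+t),&t\ge1.\end{cases}
\end{equation}
Its cubic part is familiar from the singular control of Brownian motion with a quadratic penalty \cite{Kar,Hynd}. The field is a gradient, and it is bounded together with its first two weak derivatives. We have $|\bm G|\le1$, with equality only on the unit sphere. Moreover,
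\begin{equation}\label{Gprop}
\hu\hu:\nabla\bm G=\frac{\nabla\cdot\bm G}d-N(\bm x)\Big[(\hu\cdot\hat{\bm x})^2-\frac1d\Big],
\qquad
\nabla\cdot\bm G\ge\frac d2\Big(3-\frac{|\bm x|^2}{c^2}\Big),
\end{equation}
where $N=-2|\bm x|^2h'(|\bm x|^2)$ satisfies $0\le N\le\min(|\bm x|^2,1)\le|\bm x|$. The inequality in \eqref{Gprop} follows from $h(t)\ge(3-t)/2$ and $h'\ge-1/2$. It is strict exactly when $|\bm x|>1$.

At finite $\sigma_r$, the error terms in \eqref{weak} can no longer be dropped. We remove the diffusive one by smoothing the test field. The nematic one is then absorbed by the two extra terms in \eqref{order}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $\Lambda=dn\De=1+dnD$ and $s=\Ss/(dn)$. We must show that
\begin{equation}\label{goal}
\Sa\,s\,\sigma_r^2\ge c^2\Lambda^2 .
\end{equation}
A direct calculation gives $\cL(\tfrac n2|\bm r|^2+\bm r\cdot\hu)=\Lambda+\bm F\cdot\bm r$. By \eqref{stat} and Cauchy--Schwarz,
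\begin{equation}\label{virial}
\Sa\sigma_r^2\ge\Lambda^2 .
\end{equation}
This proves \eqref{goal} if $s\ge c^2$, so we assume $s<c^2$.

Let $\delta=dD/(n\sigma_r^2)$. The Cram\'er--Rao inequality $I_r\ge d^2/\sigma_r^2$ and \eqref{split} give
\begin{equation}\label{budget}
I_\theta/(dn)\le s-\delta .
\end{equation}
Let $\bm Z$ be the displacement of a Brownian motion with diffusivity $D$ after an exponential time of rate $n$, independent of the agent. Define $R$ and $\bm x'$ by
\[
c^2R^2=\av{|\bm r+\bm Z|^2}=\sigma_r^2(1+2\delta),\qquad \bm x'=(\bm r+\bm Z)/R .
\]
Write $\bm G(\bm r/R)=\nabla\varphi(\bm r)$, and let $\tilde{\bm g}(\bm r)$ be the average of $\bm G(\bm x')$ over $\bm Z$. This average is of class $C^2$ with bounded derivatives, and it solves the resolvent equation $(n-D\Delta)\tilde{\bm g}=n\nabla\varphi$. The terms linear in $\hu$ therefore cancel in
\begin{equation}\label{cert}
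\cL(n\varphi+\tilde{\bm g}\cdot\hu)=nD\Delta\varphi+\hu\hu:\nabla\tilde{\bm g}+\bm F\cdot\tilde{\bm g}.
\end{equation}

At each $(\bm r,m,\bm Z)$, define $\mu$ and $q$ as in Lemma~\ref{l:order}, with $\he$ along $\bm F$ and $\hl$ along $\bm x'$. Set
\[
X=\av{\mu^2},\qquad z=c\av{q_+^2}^{1/2}<1 .
\]
Both $\bm r/R$ and $\bm x'$ have second moment at most $c^2$. By \eqref{Gprop}, the mean of $\nabla\cdot\bm G$ evaluated at either point is at least $d$. Also $\av{N(\bm x')q}\le\av{|\bm x'|q_+}\le z$. Averaging \eqref{cert} and using $\Lambda\ge1$, we obtain
\begin{equation}\label{need}
\sqrt{\Sa X}\ \ge\ -\av{\bm F\cdot\bm G(\bm x')}\ \ge\ \frac{dnD+1-z}{R}\ \ge\ \frac{\Lambda(1-z)}R .
\end{equation}
On the other hand, \eqref{order}, Jensen's inequality and \eqref{budget} give
\begin{equation}\label{have}
X+\frac{c^2}2X^2+\frac2{c^4}z^2\le s-\delta .
\end{equation}
Appendix~\ref{a:alg} shows by elementary algebra that, for $s<c^2$, this implies
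\begin{equation}\label{alg}
X\le\frac{s\,(1-z)^2}{1+2\delta}.
\end{equation}
Inserting \eqref{alg} in \eqref{need} gives $\Sa s\ge(1+2\delta)\Lambda^2/R^2=c^2\Lambda^2/\sigma_r^2$, which is \eqref{goal}.
\end{proof}

\subsection{Optimal localisation policy}\label{ss:opt}

\begin{theorem}\label{t:opt}
In the setting of Theorem~\ref{t:main}, fix any finite $\Pe$.

(a) The infimum of $\Sc\sigma_r$ over steady states with a given $\sigma_r$ tends to $K_d$ as $\sigma_r\to\infty$. Controllers with $d$ states suffice.

(b) Consider any sequence of steady states with $\sigma_r\to\infty$ and $\Sc\sigma_r\to K_d$. Then $\Sa/\Ss\to1$, and the law of $c\bm r/\sigma_r$ converges weakly to the uniform law on the unit ball. The fraction of $\Sa$ spent in any fixed neighbourhood of the boundary of that ball tends to one.
\end{theorem}

\begin{proof}
Take $\bm j=0$ and
\begin{equation}\label{ball}
\rho_\tau(\bm x)\propto\Big[1+\exp\Big(\big(\sqrt{1+|\bm x|^2}-\sqrt2\big)/\tau\Big)\Big]^{-1}.
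\end{equation}
This pair is regular for each $\tau>0$. As $\tau\to0$, the second moment tends to $c^2$. Since $\rho_\tau$ is radially decreasing, $\int|\nabla\rho_\tau|$ tends to the surface-to-volume ratio $d$ of the unit ball. Apply Theorem~\ref{t:large}(b), choosing $\epsilon$ to give the prescribed $\sigma_r$, and then let $\gamma,\tau\to0$. The resulting upper limit is $2\beta\De dc=K_d$, which matches \eqref{main}. Part (b) is proved in Appendix~\ref{a:rigid}.
\end{proof}

For weak localisation, the optimal agent thus behaves as if it were fenced in. In the plane it swims freely up to the distance $\sqrt2\,\sigma_r$ and steers only there. The exponential profile produced by the policy $\hu^*=-\hat{\bm r}$ of \cite{CMP} has $\sigma_r\int|\nabla\rho|=\sqrt6$, against $\sqrt2$ for the disc. By Theorem~\ref{t:large}, it costs asymptotically $\sqrt3$ times the optimum even with the best controller.

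\paragraph{Localisation in a uniform flow --}
A steady state in $\mathbb R^d$ has $\av{\hu+\bm v}=0$. In a uniform flow of speed $v_{\rm f}$, Proposition~\ref{p:drift} therefore gives $\Sc\ge2\beta v_{\rm f}$ at every accuracy. By contrast, the steering cost in \cite{CMP} vanishes as the particle approaches the threshold of escape.

\section{Motion along a target path}\label{s:path}

\subsection{Speed, accuracy and dissipation}

Let the target be a straight line with direction $\hat{\bm x}_1$, made periodic as in Section~\ref{ss:large}. Let $V=\av{\hu\cdot\hat{\bm x}_1}$ be the mean speed along the line, and let $\sigma_y$ be the root-mean-square distance from it.

\begin{theorem}\label{t:path}
Let $d=2$ or $3$, $\bm v=0$, and assume (A1) and (A2). As $\sigma_y\to\infty$ at fixed $V\sigma_y$ and $\Pe$, the infimum of $\Sc$ over steady states with these values of $V$ and $\sigma_y$ is
\begin{equation}\label{path}
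(1+o(1))\;2\beta\sqrt{V^2+\frac{n^3}{n+2}\,\frac{\De^2}{\sigma_y^2}} .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\epsilon=\sqrt{n/(n+2)}/\sigma_y$, and write $\bm x=(x_1,\bm y)$ and $V=\epsilon U$. We must show that the infimum of $\Sc/\epsilon$ tends to $2\beta\sqrt{U^2+n^2\De^2}$.

The inequality in \eqref{Gprop} also holds in the $n$ transverse dimensions, with $d$ replaced by $n$ throughout. It gives $\av{\nabla\cdot\bm G(\bm y)}\ge n$. For any $\alpha\in[0,\pi]$, the field $\bm g=\hat{\bm x}_1\cos\alpha-\bm G(\bm y)\sin\alpha$ then satisfies $|\bm g|\le1$ and
\[
\int\bm g\cdot\bm b_\epsilon\ge U\cos\alpha+n\De\sin\alpha .
\]
The lower bound follows from \eqref{weak} and \eqref{force} on optimising $\alpha$.

For the upper bound, let $\rho(\bm y)$ be the profile \eqref{ball} in $n$ dimensions, dilated to have second moment $n/(n+2)$. Take $\bm j=U\hat{\bm x}_1B/\!\int\! B$ with $B=(|\nabla\rho|^2+\eta^2\rho^2)^{1/2}$ and $\eta>0$. This pair is regular. As $\eta\to0$,
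\[
\int|\bm b|\to\Big[U^2+\De^2\Big(\int|\nabla\rho|\Big)^2\Big]^{1/2},
\]
and $\int|\nabla\rho|\to n$ as $\tau\to0$. Theorem~\ref{t:large}(b) completes the proof.
\end{proof}

The costs of advancing and of staying near the path thus add in quadrature. The controller in the proof steers only at the edges of a channel, where the same turns push the agent both inwards and forwards.

\subsection{The cost of implementing an aligning policy}

In the plane, suppose that a controller reproduces a policy $\hu^*(\bm r)=(\cos\theta^*,\sin\theta^*)$ of \cite{CMP} on average. That is, its steady-state mean torque at given $(\bm r,\theta)$ is $-\tilde\kappa\sin(\theta-\theta^*)$ with $\tilde\kappa>0$. Taking $\hl=\hu^*$, we have
\[
\av{\bm F\cdot\hu^*}=\tilde\kappa\av{\sin^2(\theta-\theta^*)}=\tilde\kappa\big(\tfrac12-\av q\big).
\]
Lemma~\ref{l:order} gives $\av q\le(\Sc/8)^{1/2}$, so \eqref{force} yields
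\begin{equation}
\Sc\ge\tilde\kappa\big(\sqrt2-\Sc^{1/2}\big)
\end{equation}
for every policy and flow. Weak alignment therefore costs at least $(\sqrt2-o(1))\tilde\kappa$. This includes a uniform policy, which is free in the accounting of \cite{CMP}. The difference is dissipation that becomes invisible when the controller is averaged out, as in the entropic anomaly of \cite{Cel}.

\section{Discussion and conclusion}\label{s:disc}

When the orientation reaches the motors only through an internal controller, the cost of weak steering is linear in the current that it sustains. For a point target in still fluid, this gives a bound that holds at all accuracies and P\'eclet numbers and whose constant cannot be improved. Communication does not circumvent it. The state $m$ may include other agents that exchange signals but no forces with the first. Each agent contributes its own term $\av{|\Omega|^2}+I_\theta+DI_r$ to the total entropy production, and the proofs bound this term alone, so the lower bounds on $\Sc$ add up.

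Assumption (A1) cannot be dropped. If the torque may depend directly on the orientation, every regular task can be performed at a cost $O(\epsilon^2)$, as shown at the end of Appendix~\ref{a:ctrl}. Our bounds therefore do not apply to passive alignment by a magnetic or gravitational field. Nor do they apply to the models of \cite{CMP,CMP2} as formulated there; the perturbative front of \cite{CMP2} indeed lies below \eqref{intro} at large $\Pe$. Agents that modulate their speed or tumbling rate are also outside the class considered.

We have not determined the exact front at finite $\sigma_r$, and for tight localisation \eqref{virial} is stronger than \eqref{main}. Theorems~\ref{t:large}, \ref{t:opt} and \ref{t:path} are asymptotic. Finally, our optimal controllers have rates that depend on the orientation. The lower bounds also hold for agents that must infer their heading from successive measurements of position, and it remains open how much more such agents have to pay.

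\appendix

\section{Proof of the order inequality}\label{a:order}

Let $\bm\xi\in S^{n}$ be the vector of body-frame coordinates of $\hl$, with $\xi_1=\hu\cdot\hl$ and $\xi_2=\he\cdot\hl$. Write $E_0$ for the uniform average on $S^n$. The density $\pi$ of $\bm\xi$ is obtained by averaging $\mathcal Q$ over the laboratory rotations that fix $\hl$. These commute with the $\partial_i$, and Fisher information is convex, so $E_0[|\nabla\pi|^2/\pi]\le\iota$.

We use two published results.
\begin{itemize}
\item The logarithmic Sobolev inequality on the unit sphere $S^n$, $n\ge1$ \cite{Wei,MW}: every probability density satisfies $E_0[\pi\ln\pi]\le\frac1{2n}E_0[|\nabla\pi|^2/\pi]$.
\item A Beta$(\alpha_1,\alpha_2)$ variable $Y$ satisfies $\ln Ee^{t(Y-EY)}\le t^2/[8(\alpha_1+\alpha_2+1)]$ for all real $t$ \cite{MA}.
\end{itemize}
The first, with the Gibbs variational principle, gives for all real $a$ and $t$
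\begin{equation}\label{gibbs}
\frac{\iota}{2n}\ge a\mu+tq-\ln E_0\,e^{a\xi_2+t(\xi_1^2-1/d)} .
\end{equation}
Under $E_0$, the variable $\xi_1^2$ is Beta$(1/2,n/2)$, so the second result gives
\begin{equation}\label{beta}
\ln E_0\,e^{t(\xi_1^2-1/d)}\le\frac{t^2}{4(d+2)} .
\end{equation}
Taking $a=0$ and $t=2(d+2)q$ proves the second inequality in \eqref{order}.

The conditional mean $E_0[e^{a\xi_2}\mid\xi_1^2]$ is non-increasing in $\xi_1^2$, because $\xi_2$ is $(1-\xi_1^2)^{1/2}$ times an independent symmetric variable. For $t\ge0$, Chebyshev's association inequality thus bounds the expectation in \eqref{gibbs} by the product of the two separate expectations. Taking $t=2(d+2)q_+$ gives
\begin{equation}\label{dec}
\frac\iota{2n}\ge\Psi(\mu)+(d+2)q_+^2,\qquad \Psi(\mu)=\sup_a\,[a\mu-\ln H_d(a)],
\end{equation}
where
\[
H_d(a)=E_0e^{a\xi_2}=\sum_{l\ge0}\frac{(a^2/4)^l}{l!\,(d/2)_l}
\]
and $(\cdot)_l$ is the rising factorial. The series shows that
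\[
H_d'=\frac adH_{d+2},\qquad H_d-H_{d+2}=\frac{a^2H_{d+4}}{d(d+2)},\qquad H_dH_{d+4}\ge H_{d+2}^2 .
\]
The last relation holds because each term is log-convex in $d$. For $a>0$ and $\psi=H_d'/H_d$, it follows that
\[
\frac a{d\psi}=\frac{H_d}{H_{d+2}}\ge1+\frac{a^2}{d(d+2)}\frac{H_{d+2}}{H_d}=1+\frac{a\psi}{d+2}.
\]
In particular $a\ge d\psi$, and substituting this on the right gives $a\ge d\psi(1+c^2\psi^2)$. The function $\Psi$ is even, $\Psi(0)=0$, and $\Psi'$ is the inverse of $\psi$. Integration therefore yields $\Psi(\mu)\ge\frac d2\mu^2+\frac d4c^2\mu^4$. Multiplying \eqref{dec} by $2/d$ proves the first inequality in \eqref{order}. \qed

\section{An explicit near-optimal controller}\label{a:ctrl}

We prove Theorem~\ref{t:large}(b) by writing down a joint density and then choosing rates that make it exactly stationary. That fast transitions can be nearly reversible is a standard idea \cite{HE17,ESS}.

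Fix a regular pair and constants $k,\lambda,\eta>0$, and put
\[
\omega=\epsilon^{1/4},\qquad A=\lambda\sqrt{|\bm b|^2+\eta^2\rho^2}.
\]
The function $A$ is comparable to $\rho$, and its derivatives are $O(\rho)$. The error terms in the densities below are uniform in $(\bm x,\theta)$ and keep their order under differentiation. State $m=0$ is idle. In state $m=i$, for $1\le i\le n$, the agent turns towards $\he_i$ at the rate $\omega$. The adjoints of the generators \eqref{Leps} are thus related by $\cL_i^*=\cL_0^*-\omega\partial_i$.

\paragraph{The steady state --}
Let $\bm p=\bm j-\bm v\rho+D\nabla\rho$ and $\bar P=\rho+\epsilon d\,\bm p\cdot\hu$. This density of $(\bm x,\theta)$ has the required spatial density and current. Using $\nabla\cdot\bm j=0$, we find
\[
\cL_0^*\bar P=-\epsilon dn\,\bm b\cdot\hu-\epsilon^2d\,\nabla\bm p:\mathsf q+\epsilon^3d\,\bm p'\cdot\hu ,
\]
where $\bm p'$ has components $D\Delta p_l-\nabla\cdot(\bm vp_l)$. Hence $\cL_0^*\bar P=\Delta_\theta\chi$, with
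\[
\chi=\epsilon d\,\bm b\cdot\hu+\frac{\epsilon^2}2\nabla\bm p:\mathsf q-\frac{\epsilon^3d}n\,\bm p'\cdot\hu .
\]
Define the densities of the internal states by
\begin{equation}\label{Pi}
P_i=\frac{\epsilon A}{\omega^2}+\frac{\partial_i\chi}\omega=\frac\epsilon{\omega^2}\big[A+\omega d\,\bm b\cdot\he_i+O(\epsilon\omega\rho)\big],\qquad P_0=\bar P-\sum_{i=1}^nP_i .
\end{equation}
For small $\epsilon$ they are positive, and $P_0=\rho\,[1+O(\epsilon^{1/2})]$. Since $\chi$ depends on the orientation only through $\hu$, we have $\sum_{i=1}^n\omega\partial_iP_i=\Delta_\theta\chi$. Consequently
\begin{equation}\label{sumzero}
\sum_{m=0}^n\cL_m^*P_m=0 .
\end{equation}

\paragraph{The rates --}
Put
\[
\Phi_i=-\cL_i^*P_i=\frac\epsilon{\omega^2}\big[\omega dn\,\bm b\cdot\he_i+O(\omega^2\rho)\big].
\]
Let the transition $i\to0$ occur at rate $k$, and the transition $0\to i$ at rate $(kP_i+\Phi_i)/P_0$. These rates are smooth, bounded and positive for small $\epsilon$, because $\Phi_i/P_i=O(\omega)$. The net flux into state $i$ is $\Phi_i$, so its stationary equation holds exactly. The equation for state $0$ then follows from \eqref{sumzero}. The process is non-explosive, elliptic and irreducible, so \eqref{Pi} is its unique steady state.

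\paragraph{The dissipation --}
The cost of actuation is $\Sa=\omega^2\sum_i\int P_i=\epsilon n\int A$. The uniform orientational averages of $(\bm b\cdot\he_i)^2$ and $\sum_l(\bm b\cdot\partial_l\he_i)^2$ are $|\bm b|^2/d$ and $n|\bm b|^2/d$. Each turning state therefore contributes $\epsilon dn\int|\bm b|^2/A+o(\epsilon)$ to $I_\theta$. The idle state contributes $O(\epsilon^2/\omega^2)=o(\epsilon)$, and $I_r=O(\epsilon^2)$. Finally,
\[
\dot S_m=\sum_{i=1}^n\int\Phi_i\ln\Big(1+\frac{\Phi_i}{kP_i}\Big)=\frac{\epsilon dn^3}k\int\frac{|\bm b|^2}A+o(\epsilon).
\]
Letting first $\epsilon\to0$ and then $\eta\to0$, we obtain
\[
\frac\Sa\epsilon\to n\lambda\int|\bm b|,\qquad \frac\Ss\epsilon\to\frac{dn^2}\lambda\Big(1+\frac nk\Big)\int|\bm b| .
\]
For $\lambda=\sqrt{dn(1+n/k)}$, the sum is $2\beta\sqrt{1+n/k}\int|\bm b|$. Choosing $k$ large and $\eta$ small proves the claim. \qed

In the plane, turns that last a tenth of the persistence time ($k=10$) already bring the limiting cost within $5\%$ of the optimum.

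If (A1) is abandoned, the torque $\Omega_i=\partial_i\chi/\bar P$ makes $\bar P$ stationary without any controller. The angular currents are then $\partial_i(\chi-\bar P)=O(\epsilon\rho)$, and \eqref{epr} gives $\dot S-\Pe=O(\epsilon^2)$.

\section{The algebraic step}\label{a:alg}

We deduce \eqref{alg} from \eqref{have}, given $s<c^2\in\{1/2,3/5\}$ and $0\le z<1$. Put $\tilde s=s/(1+2\delta)$, so that $s-\delta=\tilde s+\delta(2\tilde s-1)$. We first claim that
\begin{equation}\label{slack}
s-\delta\le\tilde s+c^2\tilde s^2/30 .
\end{equation}
This is clear if $\tilde s\le1/2$. Otherwise $c^2=3/5$ and $\delta\le2\delta\tilde s<3/5-\tilde s$. Then
\[
\delta(2\tilde s-1)\le2\big(\tfrac35-\tilde s\big)\big(\tilde s-\tfrac12\big)\le\tfrac1{200}\le\tfrac1{50}\tilde s^2 ,
\]
which is \eqref{slack}.

Suppose now that $X>\tilde s(1-z)^2$, and put $y=c^2\tilde s\le9/25$. Multiplying \eqref{have} by $c^2$ and using \eqref{slack} and $2/c^2\ge10/3$, we obtain
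\[
T\equiv y(z^2-2z)+\tfrac12y^2(1-z)^4+\tfrac{10}3z^2-\tfrac1{30}y^2<0 .
\]
If $z\ge1/4$, then $T\ge\frac14\big(\frac56-\frac{18}{25}\big)-\frac1{30}\big(\frac9{25}\big)^2>0$, a contradiction. If $z\le1/4$, then $(1-z)^4\ge1-4z+5z^2$, and so
\[
T\ge\tfrac7{15}y^2-2y(1+y)z+\big(\tfrac{10}3+y+\tfrac52y^2\big)z^2 .
\]
This quadratic in $z$ is non-negative, because for $y\le9/25$
\[
\tfrac7{15}\big(\tfrac{10}3+y+\tfrac52y^2\big)-(1+y)^2=\tfrac59-\tfrac{23}{15}y+\tfrac16y^2\ge\tfrac59-\tfrac{69}{125}>0 .
\]
This is again a contradiction, which proves \eqref{alg}. \qed

\section{Uniqueness of the optimal profile}\label{a:rigid}

We prove Theorem~\ref{t:opt}(b). Both inequalities in \eqref{main} become equalities in the limit, so $\Sa/\Ss\to1$.

Set $\epsilon=c/\sigma_r$, and let $\rho_\epsilon$ be the law of $\bm x=\epsilon\bm r$. Define a vector measure $\bm t_\epsilon$ by $\int\bm g\cdot d\bm t_\epsilon=\av{\bm F\cdot\bm g}/(n\epsilon)$. By \eqref{force}, its total variation is at most $\Sc/(2\beta\epsilon)$, which tends to $d\De$. Along a subsequence, $\rho_\epsilon$ converges weakly to a probability measure $\rho$ with second moment at most $c^2$. Along a further subsequence, $\bm t_\epsilon$ converges against continuous fields vanishing at infinity to a measure $\bm t$ with total variation $\|\bm t\|\le d\De$.

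Take $\bm g=\nabla\varphi$ in \eqref{weak}, with $\varphi$ smooth and compactly supported. Since the steady current is divergence-free, the limit reads
\begin{equation}\label{lim}
\De\int\Delta\varphi\,d\rho=-\int\nabla\varphi\cdot d\bm t .
\end{equation}
Mollification and a cutoff extend \eqref{lim} to the potential of $\bm G$. Together with \eqref{Gprop}, this gives
\begin{equation}\label{chain}
d\De\le\De\int\nabla\cdot\bm G\,d\rho=-\int\bm G\cdot d\bm t\le\|\bm t\|\le d\De .
\end{equation}
Equality in the first step forces $\rho$ to be supported in the closed unit ball. Equality in the last two steps forces $\bm t=-\bm x\,\nu$, where $\nu$ is a positive measure of mass $d\De$ on the unit sphere.

Both measures have compact support, so \eqref{lim} holds for all polynomials. Homogeneous harmonic polynomials show that $\nu$ annihilates every non-constant spherical harmonic. Hence $\nu$ is uniform. By the divergence theorem, \eqref{lim} then says that $\int\Delta\varphi\,d\rho$ equals the average of $\Delta\varphi$ over the unit ball. Every polynomial is the Laplacian of a polynomial, so $\rho$ is uniform on the ball. The limits do not depend on the subsequence, and the whole sequence converges.

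Finally, $\bm G$ vanishes at infinity, so $\int\bm G\cdot d\bm t_\epsilon\to-d\De$ by \eqref{chain}. The first inequality in \eqref{force} gives
\[
\Big|\int\bm G\cdot d\bm t_\epsilon\Big|\le\frac{\Sc}{2\beta\epsilon}\left(\frac{\av{|\Omega|^2|\bm G|^2}}{\av{|\Omega|^2}}\right)^{1/2}.
\]
The ratio in parentheses must therefore tend to one. Since $|\bm G|$ is bounded away from one outside any neighbourhood of the unit sphere, the actuation cost concentrates on that sphere. \qed

\end{document}
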